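# Quasistatic evolutions of degenerate critical points: convergence in the state space and the law of least velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasistatic evolution of critical points can be computed by advancing time by a small step and relaxing the state to an equilibrium of the frozen energy. For general non-isolated equilibria, this scheme is known to converge only after each connected component of the critical set has been collapsed to a point. We prove that for analytic, and more generally subanalytic, energies on $\mathbb R^n$ it converges along subsequences in the state space itself, with no hypothesis on the critical set. The limit has bounded variation and finitely many jumps, and it satisfies the energy balance. We also identify its motion inside the critical components. It has the least velocity in an affine space determined by the energy, and this law is the same for the gradient flow, minimizing movements and BDF2. Convergence holds although the variation of the discrete evolutions can diverge. It fails for $C^\infty$ energies, even convex ones on the line.

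## 1. Introduction

Slowly loaded systems are often described by curves of critical points of a nonconvex energy $E_t$. Almi, Fornasier, Klemenc and Scagliotti [3] construct such curves by separating the two time scales of the problem. They fix a *transition rule* $\bar\omega_t$, which sends a state to an equilibrium of the frozen energy $E_t$. The equilibrium is reached by the gradient flow (GF), the minimizing movement scheme (MMS) or the backward differentiation formula (BDF2). Starting from a critical point $x_0$ of $E_0$, they define the *discrete quasistatic evolution*
$$
w_0=x_0,\qquad w_i=\bar\omega_{i\delta}(w_{i-1}),\qquad \eta^\delta(t)=w_i\quad\text{for }t\in[i\delta,(i+1)\delta). \tag{1.1}
$$
Here $i\delta<T$, and the last interval is $[i\delta,T]$.

Their theory allows non-isolated critical points, but the limit $\delta\to0$ is then taken in a quotient space, where each connected component of the critical set of $E_t$ is a single point. The limit says nothing about the position of the system within a component. This is the situation of the elastic rod of [3, Section 6] once it has broken. Two questions remain. Do the computed states converge? If so, which law governs their motion through a continuum of equilibria?

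We answer both for analytic energies. Outside finitely many times, the value of $E$ at a critical point $z=(t,x)$ in a given bounded set lies on an analytic branch $e(\cdot)$ of critical values. We call a Lipschitz space-time vector field $Z$, defined near $z$, *neutral* if for some constant $C$
$$
|\mathrm d(E-e)\,Z|\le C\,|E-e| . \tag{1.2}
$$
The values at $z$ of the neutral fields form a linear space $\mathcal N(z)\subset\mathbb R\times\mathbb R^n$. We shall see that it contains vectors of the form $(1,v)$, so we can set
$$
\mathbf v(z):=\operatorname{argmin}\{|v| : (1,v)\in\mathcal N(z)\}. \tag{1.3}
$$

**Theorem 1 (simplified).** *Let $E\colon[0,T]\times\mathbb R^n\to\mathbb R$ be real analytic and satisfy the coercivity and power control of Assumption 2. Let $\bar\omega_t$ be a transition rule of GF, or of MMS or BDF2 with any fixed step $\tau>0$. Then every sequence $\delta_k\to0$ has a subsequence along which $\eta^{\delta_k}(t)\to\eta(t)$ in $\mathbb R^n$ for every $t\in[0,T]$. Moreover:*

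- *$\eta$ is a curve of critical points with bounded variation, and it is absolutely continuous between finitely many times.*
- *$\eta$ satisfies the energy balance, and energy is dissipated only at those times.*
- *$\eta$ obeys the law of least velocity: $\dot\eta(t)=\mathbf v(t,\eta(t))$ for almost every $t$.*

The law depends on the energy alone. On an open dense part of the space-time critical set, $\mathcal N(z)$ is the tangent space of that set, however degenerate the Hessian may be. There the law is parallel transport: the state follows the moving critical manifold and has no velocity along it. The theorem also covers evolutions that travel along the singularities of the critical set.

One might expect a proof through a uniform bound on the variation of $\eta^\delta$. No such bound holds. In Section 7 we give semialgebraic energies for which (1.1) acts as a ratchet: each time step pushes the state into another basin, and the next relaxation carries it much farther than $\delta$. Compactness must therefore come from cancellations between different relaxations. We also show that the quotient cannot be avoided for $C^\infty$ energies.

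The cancellations are measured by a quantity $Q$. For GF it is the integral of $E-e$ over the fast time of all the relaxations. The proof has two parts.

1. An inequality of isoperimetric type for arbitrarily long chains in a Lipschitz stratification (Proposition 3.3) bounds the net displacement by the elapsed time plus $\sqrt Q$, up to a constant.
2. Resolution of singularities provides a bounded field $Y$ that behaves like a field of bounded curl and satisfies $Y\cdot\nabla E\approx(E-e)\log(1/|E-e|)$. Testing the evolution with $Y$ gives $Q\,|\log\delta|\le C(1+Q)$, so $Q\to0$.

### 1.1. Related work

Evolutions of critical points were obtained as vanishing viscosity limits by Zanini [17] under transversality conditions, and by Agostiniani and Rossi [1] for isolated critical points. Scilla and Solombrino [16] treated a time-discrete version. The most general results we know in this direction are those of Agostiniani, Rossi and Savaré [2], in Hilbert spaces. They prove pointwise compactness when the critical set is totally disconnected at all but countably many times. They prove that the dissipation is atomic when the space-time critical set is countably $\mathcal H^1$-rectifiable. Both conditions exclude continua of equilibria that persist over a time interval, which are our subject.

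The separation of time scales goes back to Artina, Cagnetti, Fornasier and Solombrino [4]. The scheme (1.1), its axiomatic treatment and the description of jumps by actions are due to [3]. That paper works in metric spaces, whereas our results concern $\mathbb R^n$. Motion with least velocity is classical for moving subspaces (Kato [8]) and moving convex sets (Moreau [12]).

For definable functions, Kurdyka [10] extended Łojasiewicz's bound on the length of gradient curves, and Daniilidis and Drusvyatskiy [6] proved an analogue for sweeping processes. We borrow their selection argument to show that the speed of the limit is integrable. Lipschitz stratifications are due to Mostowski [13] and Parusiński [14, 15]. Estimates like the first one in Lemma 4.4 go back to Parusiński's work. The work closest to ours in method is that of Lai and Song [11]. They bound the diameter, rather than the length, of subgradient sequences of a fixed function by projecting onto Lipschitz strata. Their bound is in terms of function values and small step sizes, and it does not cover repeated external perturbations. To our knowledge, Proposition 3.3 and the field $Y$ are new.

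### 1.2. Plan of the paper

Section 2 contains the assumptions, the axioms on the transition rule and the tools from subanalytic geometry. Sections 3 and 4 develop the two parts of the argument. In Section 5 we combine them and prove the complete version of Theorem 1. In Section 6 we verify the axioms for GF, MMS and BDF2. Section 7 contains the counterexamples.

## 2. General notations and assumptions

We write $z=(t,x)$ and $E(z)=E_t(x)$. The symbol $\nabla$ is the gradient in $x$, and $\mathrm d$ is the differential in $(t,x)$.

**Assumption 1.** The energy $E\colon[0,T]\times\mathbb R^n\to[0,\infty)$ is of class $C^1$, with locally Lipschitz differential. Its graph over $[0,T]\times B$ is subanalytic for every closed ball $B$.

**Assumption 2.** The sublevels of $E_0$ are compact, and $|\partial_tE|\le C_1E+C_2$ for some $C_1,C_2>0$.

These assumptions hold throughout Sections 2–6.

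### 2.1. Axioms on the transition rule

The first two axioms are those of [3].

**Axiom 1.** $E_t(\bar\omega_t(x))\le E_t(x)$ for all $t,x$.

**Axiom 2.** $\nabla E_t(\bar\omega_t(x))=0$ for all $t,x$.

We add an axiom saying that a transition consists of approximate gradient steps. Let $\psi(a):=a\log(3+1/a)$ for $a>0$, and $\psi(0):=0$. This function is increasing and subadditive, and $\psi(a)\ge a$.

**Definition 1.** A *descent chain* from $z_0$ to $z_N$ consists of space-time points $z_s=(t_s,x_s)$ for $0\le s\le N$, space-time points $u_1,\dots,u_N$, and numbers $\tau_1,\dots,\tau_N\ge0$. We set
$$
\epsilon_s:=z_s-z_{s-1}+\tau_s\,(0,\nabla E(u_s)),\qquad r_s:=|z_s-u_s|+|z_{s-1}-u_s| .
$$
Given a reference level $e$, which may depend on time, we put $f_s:=(E-e)(u_s)$ and
$$
P:=\sum_s|\epsilon_s|,\qquad P^x:=\sum_s|\epsilon_s^x|,\qquad Q:=\sum_s\tau_s|f_s|,\qquad D:=\sum_s\big(\psi(r_s^2)+\tau_s\psi(f_s^-)\big).
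$$
Here $\epsilon_s^x$ is the spatial component of $\epsilon_s$, and $f^-=\max\{-f,0\}$.

**Axiom C (consistency).** For every compact $K\subset\mathbb R^n$ there are $A>0$ and a ball $B$ with the following property. Let $t\in[0,T]$, $x\in K$, $w=\bar\omega_t(x)$ and $g=E_t(x)-E_t(w)$. For every $\varepsilon>0$ there is a descent chain in $\{t\}\times B$ from $(t,x)$ to $(t,w)$ which satisfies, relative to the level $E_t(w)$,
$$
\max_s|f_s|\le Ag,\qquad P\le\varepsilon,\qquad D\le\varepsilon+A\,(\psi(g)+Q).
$$

### 2.2. Tools from subanalytic geometry

*Definable* means globally subanalytic. We use the standard o-minimal facts freely, namely cell decomposition, monotonicity and definable choice [7]. We also need three deeper results.

**(T1) Lipschitz stratification** ([15]; see [14, Proposition 1.5] for the extension property). Let $\Sigma\subset\mathbb R^k$ be compact and subanalytic, and let finitely many compact subanalytic subsets be given. There are compact subanalytic sets
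$$
\emptyset=\Sigma^{-1}\subset\Sigma^0\subset\dots\subset\Sigma^{\dim\Sigma}=\Sigma
$$
such that each $\Sigma^j\setminus\Sigma^{j-1}$ is empty or a $C^2$ submanifold of dimension $j$. Its components are the *strata*, and each given subset is a union of strata.

Let $T_p$ be the tangent space at $p$ of the stratum through $p$. A *tangent field* is a Lipschitz map $X$ with $X(p)\in T_p$ for all $p$, and $\|X\|:=\sup|X|+\operatorname{Lip}X$. The stratification can be chosen so that every tangent field on a set lying between $\Sigma^{j-1}$ and $\Sigma^j$ extends to a tangent field on $\Sigma$, with $\|X\|$ multiplied by at most a fixed constant.

In particular, let $p\in\Sigma^j\setminus\Sigma^{j-1}$ and $v\in T_p$. Extending the field equal to $v$ at $p$ and to $0$ on $\Sigma^{j-1}$, we get a tangent field on $\Sigma$ with
$$
X(p)=v,\qquad \|X\|\le \frac{C|v|}{\min\{1,\operatorname{dist}(p,\Sigma^{j-1})\}}, \tag{2.1}
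$$
where $\operatorname{dist}(p,\emptyset)=\infty$.

**(T2) Quasiconvex decomposition** [9]. There is $M_0=M_0(k)$ such that every bounded subanalytic subset of $\mathbb R^k$ has a finite partition with the following property. Any two points $p,q$ of one piece are joined within that piece by a curve of length at most $M_0|p-q|$.

**(T3) Uniformization and normal crossings** (Hironaka; see [5, Theorem 0.1 and Section 4]). Every compact subanalytic subset of $\mathbb R^k$ is the image of a compact analytic manifold $M$ under an analytic map $\phi$. Let finitely many linear functions $l_a$ on $\mathbb R^k$ be given. One can choose $M$ and $\phi$ so that every point of $M$ has a chart in which each $l_a\circ\phi$ is either zero or a monomial times a nowhere vanishing analytic function.

### 2.3. The stratified set

Fix a bounded set of initial data. By Assumption 2, Axiom 1 and Grönwall's lemma, the corresponding discrete evolutions stay in one compact set $K$; see [3, Lemmas 3.2 and 3.3]. Choose a closed ball $B$ that contains $K$ in its interior and for which Axiom C holds. Set
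$$
\mathscr C:=\{(t,x)\in[0,T]\times B:\nabla E_t(x)=0\},\qquad \Gamma:=\{(t,E_t(x)):(t,x)\in\mathscr C\}.
$$
Each time slice of $\mathscr C$ has finitely many components, and these are connected by piecewise $C^1$ paths. Hence the time slices of $\Gamma$ are finite. We apply (T1) to
$$
\Sigma:=\{(t,x,E_t(x)):t\in[0,T],\ x\in B\}\ \cup\ \{(t,x,y):x\in B,\ (t,y)\in\Gamma\}\subset\mathbb R^{n+2}.
$$
The distinguished subsets are the two sets in this union and the graph of $E$ over $\mathscr C$. We write $t(p)$ for the time of a point $p$, and $\xi=(\xi^t,\xi^x,\xi^y)$ for vectors.

By o-minimality there is a finite set $\Theta\subset[0,T]$, containing $0$ and $T$, with two properties.

- The time function is a submersion on every stratum at all points with $t(p)\notin\Theta$.
- Over each component of $[0,T]\setminus\Theta$, the set $\Gamma$ is the union of the graphs of analytic functions $e_1<\dots<e_m$. We call these the *levels*.

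From now on $I$ is a compact interval in $[0,T]\setminus\Theta$, and $\Sigma_I:=\{p\in\Sigma:t(p)\in I\}$. We put $R_0:=1+\operatorname{diam}\Sigma$. Constants, including those in $O(\cdot)$, may depend on $E$, $A$, $I$ and the stratification. They never depend on $\delta$ or on the number of points of a chain.

## 3. Chains in a Lipschitz stratification

A vector $\xi$ is *vertical* if $\xi^t=0$. A tangent field is vertical if its values on $\Sigma_I$ are.

**Lemma 3.1.** *There is a tangent field $W$ with $W^t=1$ over a neighborhood of $I$. If $\Sigma^j$ meets $\Sigma_I$, then for every $p\in\Sigma_I$ there is $\pi p\in\Sigma^j$ such that*
$$
t(\pi p)=t(p),\qquad |p-\pi p|\le C\operatorname{dist}(p,\Sigma^j),
$$
*and $p-\pi p$ is orthogonal to all vertical vectors of $T_{\pi p}$.*

*Proof.* Let $I'\subset[0,T]\setminus\Theta$ be a compact interval containing $I$ in its interior. Every $p\in\Sigma_{I'}$ has a tangent vector with time component $1$. By (2.1) and compactness, there are finitely many tangent fields $X_a$ with $\sum_a(X_a^t)^2\ge1/4$ on $\Sigma_{I'}$. Take
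$$
W:=\frac{\sum_aX_a^tX_a}{\max\{1/4,\sum_a(X_a^t)^2\}}.
$$

By Nagumo's theorem, the flow of a Lipschitz extension of $W$ preserves the closed set $\Sigma^j$. So the time slices of $\Sigma^j$ over $I'$ are nonempty and depend on $t$ in a Lipschitz way for the Hausdorff distance. Let $\pi p$ be a point nearest to $p$ in the slice at time $t(p)$.

If a point of $\Sigma^j$ nearest to $p$ lies over $I'$, the distance bound follows from this Lipschitz dependence. Otherwise $\operatorname{dist}(p,\Sigma^j)\ge\operatorname{dist}(I,\partial I')$, and the bound is trivial. Finally, the vertical vectors of $T_{\pi p}$ form the tangent space to the time slice of the stratum through $\pi p$. Minimality gives the orthogonality. ∎

For a vector-valued map $X$ on $\Sigma_I$ define
$$
[X](p,q):=\tfrac12\langle X(p)+X(q),\,q-p\rangle .
$$
For $0<R\le R_0$ we introduce the symmetric *gauge*
$$
\gamma_R(p,q):=|p-q|^2+R\,|t(p)-t(q)|+\sup_X\,[X](p,q).
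$$
The supremum runs over vertical tangent fields with $\operatorname{Lip}X\le1$ and $\sup|X|\le R$. Thus a vertical step normal to a stratum has a quadratic gauge.

A *chain* is a finite sequence $\sigma=(p_0,\dots,p_N)$ in $\Sigma_I$. For a function $H$ of two points we write $H(\sigma):=\sum_kH(p_{k-1},p_k)$. We also set
$$
\bar\sigma:=(p_0,p_N),\qquad \mathsf a(\sigma):=\operatorname{diam}\sigma\cdot\sum_k|p_k-p_{k-1}|.
$$
For any Lipschitz map $X$, subtracting the constant $X(p_0)$ gives the first inequality below. The second follows from it.
$$
\big|[X](\sigma)-[X](\bar\sigma)\big|\le2\operatorname{Lip}(X)\,\mathsf a(\sigma),\qquad \gamma_R(\bar\sigma)\le\gamma_R(\sigma)+3\,\mathsf a(\sigma). \tag{3.1}
$$

**Lemma 3.2.** *The points of $\Sigma_I\cap(\Sigma^j\setminus\Sigma^{j-1})$ can be colored with finitely many colors so that, for $p,q$ of the same color and $0<R\le R_0$,*
$$
\min\{R,\operatorname{dist}(p,\Sigma^{j-1})\}\,|p-q|\le C\gamma_R(p,q).
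$$

*Proof.* Let $\theta:=(2+4\sup|W|)^{-1}$. Partition each stratum into definable sets on which the orthogonal projection onto $T_p$ varies by at most $\theta/M_0$. Subdivide these sets by (T2), and take the pieces as colors.

Let $p\ne q$ have the same color, and put $r:=|p-q|$. Integrating the velocity of the curve given by (T2), we find $w\in T_p$ with $|w-(q-p)|\le\theta r$.

If $|t(p)-t(q)|\ge\theta r$, then $\gamma_R(p,q)\ge\theta Rr$ and we are done. Otherwise $|w^t|\le2\theta r$. The vertical vector $v:=w-w^tW(p)\in T_p$ then satisfies $|v-(q-p)|\le r/2$. Hence $\langle v/|v|,q-p\rangle\ge r/3$.

Put $\rho:=\min\{1,R,\operatorname{dist}(p,\Sigma^{j-1})\}$. By (2.1) there is a tangent field $X$ with $X(p)=\rho v/|v|$ and $\|X\|\le C$. Replace $X$ by $X-X^tW$, and then compose with the radial projection onto the ball of radius $R$. The resulting field is tangent, vertical, bounded by $R$ and $C$-Lipschitz, with $C\ge1$. Its value at $p$ is unchanged. Therefore
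$$
\gamma_R(p,q)\ge r^2+[X/C](p,q)\ge \frac{\rho r}{3C}.
$$
Since $R\le R_0$, this proves the claim. ∎

The next result removes the term $\mathsf a(\sigma)$ from (3.1), and with it all dependence on the length of the chain.

**Proposition 3.3.** *There is a constant $C$ with the following property. Let $0<R\le R_0$, and let $H$ be an antisymmetric function on $\Sigma_I\times\Sigma_I$ such that*
$$
|H(\sigma)-H(\bar\sigma)|\le\gamma_R(\sigma)+\mathsf a(\sigma)\quad\text{for every chain }\sigma. \tag{3.2}
$$
*Then every chain of diameter at most $R$ satisfies*
$$
\gamma_R(\bar\sigma)+|H(\sigma)-H(\bar\sigma)|\le C\gamma_R(\sigma).
$$

*Proof.* Write $\sigma\succ\sigma'$ if the two chains have the same endpoints and
$$
\gamma_R(\sigma')+|H(\sigma)-H(\sigma')|\le C\gamma_R(\sigma).
$$
This relation is preserved, with the same constant, under concatenation of any number of chains. It can also be composed a bounded number of times.

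Call $\sigma$ *reducible* if $\sigma\succ\bar\sigma$. By (3.1) and (3.2), this holds whenever $\mathsf a(\sigma)\le C\gamma_R(\sigma)$. In particular, chains with at most five steps are reducible, because $\gamma_R(p,q)\ge|p-q|^2$.

We prove the following by induction on $j$: for every $\kappa\ge1$, all chains in $\Sigma^j\cap\Sigma_I$ of diameter at most $\kappa R$ are reducible. The constant may depend on $j$ and $\kappa$, but not on $R$ or $H$. The case $j=-1$ is empty. Let $\sigma=(p_0,\dots,p_N)$ be such a chain, and write $d:=\operatorname{dist}(\cdot,\Sigma^{j-1})$.

**Step 1: Chains far from $\Sigma^{j-1}$.** Suppose that $\sigma$ avoids $\Sigma^{j-1}$ and that $\operatorname{diam}\sigma\le C'd(p)$ at every vertex $p$, for a fixed $C'$. These properties pass to subsequences. We show that $\sigma$ is reducible by induction on the number of colors it uses.

With one color, Lemma 3.2 gives $\mathsf a(\sigma)\le C\gamma_R(\sigma)$.

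In general, mark the vertices of one of the colors used. Each maximal run of unmarked vertices uses fewer colors, so we can replace it by its endpoints. Consecutive marked vertices are now at most three steps apart, and we reduce these portions to single steps. The marked vertices now form a chain of one color, which we reduce. At most five steps remain, and we reduce once more. The number of colors is bounded, so the constant is bounded.

If $\Sigma^{j-1}$ misses $\Sigma_I$, then $d$ is bounded below on $\Sigma_I$, and Step 1 completes the induction step. We may thus assume that Lemma 3.1 provides a projection $\pi$ onto $\Sigma^{j-1}$.

**Step 2: Sampling.** Set $k_0:=0$. If $k_i<N$, let $k_{i+1}$ be the first $k>k_i$ with $|p_k-p_{k_i}|\ge d(p_{k_i})/2$, or $N$ if there is none. The procedure stops at $k_l=N$. Put $q_i:=p_{k_i}$.

The chain $(p_{k_i},\dots,p_{k_{i+1}-1})$ is a single point or satisfies the hypotheses of Step 1 with $C'=2$. We reduce it, and then absorb the following step. This gives $\sigma\succ(q_0,\dots,q_l)$. We may assume $l\ge2$. By construction,
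$$
d(q_i),\ d(q_{i+1})\le3\,|q_{i+1}-q_i|\qquad\text{for }0\le i\le l-2. \tag{3.3}
$$

**Step 3: Projection.** By the orthogonality in Lemma 3.1,
$$
\gamma_R(q,\pi q)\le\tfrac32|q-\pi q|^2\le Cd(q)^2.
$$
For $0\le i\le l-1$ insert the detour $q_i\to\pi q_i\to q_i$ into the chain. By antisymmetry, the value of $H$ is unchanged. By (3.3), the gauge is multiplied by a bounded factor. Reducing each portion $(\pi q_i,q_i,q_{i+1},\pi q_{i+1})$, we obtain
$$
\sigma\succ(q_0,\pi q_0,\pi q_1,\dots,\pi q_{l-1},q_{l-1},q_l).
$$
The chain $(\pi q_0,\dots,\pi q_{l-1})$ lies in $\Sigma^{j-1}\cap\Sigma_I$. By (3.3), its diameter is at most $C\kappa R$. It is therefore reducible by the induction hypothesis. Four steps remain, and a last reduction concludes the proof. ∎

## 4. A logarithmic Euler field

For a scalar or vector $v$ put $\Lambda(v):=v\log(1/|v|)$, with $\Lambda(0):=0$.

**Lemma 4.1.** *For any points $p_1,\dots,p_m\in\Sigma$ with $m\le2n+4$, there are vectors $\xi_a\in T_{p_a}$ such that, for all $a,b$,*
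$$
|\xi_a|\le C,\qquad |\xi_a-\xi_b-\Lambda(p_a-p_b)|\le C|p_a-p_b| .
$$

*Proof.* There are finitely many strata, so we may fix $m$ and the strata $S_a\ni p_a$. The product $S:=S_1\times\dots\times S_m$ is a submanifold, and hence is open in its closure. Apply (T3) to $\overline S$ and to the coordinates of the differences $p_a-p_b$. We obtain a surjection $\phi=(\phi_1,\dots,\phi_m)\colon M\to\overline S$.

Cover $M$ by finitely many compact coordinate boxes in which each coordinate $g$ of each $\phi_a-\phi_b$ is zero or has the form $g=\omega(u)u^\alpha$, with $\omega$ nowhere zero. On such a box consider the bounded vector field
$$
\zeta:=\sum_i\Lambda(u_i)\,\partial_{u_i}.
$$
It satisfies $\zeta(u^\alpha)=\Lambda(u^\alpha)$, also where $u^\alpha=0$. Hence
$$
\zeta g=\omega\,\Lambda(u^\alpha)+u^\alpha\,\zeta\omega=\Lambda(g)+O(|g|).
$$

Choose a point $u$ in one of the boxes with $\phi(u)=(p_1,\dots,p_m)$, and set $\xi_a:=\mathrm d\phi_a(u)\zeta(u)$. These vectors are bounded. The map $\phi$ sends a neighborhood of $u$ into $S$, so $\xi_a\in T_{p_a}$.

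With $v=p_a-p_b$, the $i$-th coordinate of $\xi_a-\xi_b$ is $\Lambda(v_i)+O(|v_i|)$. The number $\Lambda(v_i)$ differs from the $i$-th coordinate of $\Lambda(v)$ by $|v_i|\log(|v|/|v_i|)\le|v|$. ∎

The vectors $\xi_a$ depend on the whole tuple. We now show that, up to tangent fields of bounded norm, each depends only on its base point.

**Lemma 4.2.** *There is a bounded map $Y_0$ on $\Sigma$, with $Y_0(p)\in T_p$, that has the following property. For all $p,q\in\Sigma$ there is a tangent field $X$, depending on $p$ and $q$, such that $\|X\|\le C$ and*
$$
Y_0(p)-Y_0(q)=\Lambda(p-q)+X(p)+O(|p-q|). \tag{4.1}
$$

*Proof.* To each $p$ attach a *flag* $p^0=p,p^1,\dots,p^k$ as follows. If $p^i\in\Sigma^j\setminus\Sigma^{j-1}$ and $\Sigma^{j-1}\ne\emptyset$, let $p^{i+1}$ be a point of $\Sigma^{j-1}$ nearest to $p^i$. If $\Sigma^{j-1}=\emptyset$, stop. A flag has at most $n+2$ points. Fix vectors $\xi^i$ given by Lemma 4.1 for this flag, and set $Y_0(p):=\xi^0$.

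Given $p$ and $q$, apply Lemma 4.1 to the union of their flags. Let $\tilde\xi^i$ be the resulting vectors along the flag of $p$. The differences $\zeta^i:=\tilde\xi^i-\xi^i\in T_{p^i}$ satisfy
$$
|\zeta^i|\le C,\qquad |\zeta^i-\zeta^{i+1}|\le C|p^i-p^{i+1}|.
$$

We claim that each $\zeta^i$ is the value at $p^i$ of a tangent field of bounded norm. For $i=k$ this is (2.1). Suppose that $X$ is such a field for $i+1$. Then $v:=\zeta^i-X(p^i)$ belongs to $T_{p^i}$, and $|v|\le C|p^i-p^{i+1}|$. By the choice of $p^{i+1}$ and (2.1), $v$ extends to a tangent field of bounded norm. Adding this field to $X$ proves the claim for $i$.

The same argument applies to $q$. So the vectors at $p$ and $q$ in the joint family are $Y_0(p)+X_1(p)$ and $Y_0(q)+X_2(q)$, with $\|X_1\|,\|X_2\|\le C$. Their difference is $\Lambda(p-q)+O(|p-q|)$. This gives (4.1) with $X=X_2-X_1$. ∎

No continuity or measurability of $Y_0$ will be needed. For $p\in\Sigma_I$ we define
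$$
\Pi_p\xi:=\xi-\xi^tW(p),\qquad Y(p):=\Pi_pY_0(p).
$$
Thus $Y$ is bounded, and $Y(p)$ is a vertical vector of $T_p$. The next lemma says that $Y$ is close to a gradient at every scale.

**Lemma 4.3.** *Let $u\in\Sigma_I$ and $0<\rho\le2R_0$, and set*
$$
h(p):=\langle Y(u),\Pi_u(p-u)\rangle+\tfrac12\log(1/\rho)\,|\Pi_u(p-u)|^2.
$$
*For $p,q\in\Sigma_I$ within distance $\rho$ of $u$,*
$$
\big|[Y](p,q)-h(q)+h(p)\big|\le C\big(\gamma_{R_0}(p,q)+\rho\,|p-q|\big). \tag{4.2}
$$
*Consequently, every chain satisfies*
$$
|[Y](\sigma)|\le C\big(1+\gamma_{R_0}(\sigma)\big). \tag{4.3}
$$

*Proof.* For $|p-u|\le\rho$ we have $\Lambda(p-u)=\log(1/\rho)(p-u)+O(\rho)$, and this vector is bounded. Apply $\Pi_p$ to (4.1) for the pair $p,u$, and use $\Pi_p-\Pi_u=O(\rho)$. We obtain
$$
Y(p)=\tilde Y(p)+X(p)+O(\rho),\qquad \tilde Y(p):=Y(u)+\log(1/\rho)\,\Pi_u(p-u).
$$
Here $X$ is a vertical tangent field of bounded norm, so $|\langle X(p),q-p\rangle|\le C\gamma_{R_0}(p,q)$. The same holds at $q$.

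Since $h$ is quadratic and $\tilde Y$ is bounded,
$$
h(q)-h(p)=\tfrac12\langle\tilde Y(p)+\tilde Y(q),\Pi_u(q-p)\rangle=[\tilde Y](p,q)+O(|t(p)-t(q)|).
$$
This proves (4.2).

Given a nonconstant chain $\sigma$, take $u=p_0$ and $\rho=\operatorname{diam}\sigma$. Apply (4.2) to each step of $\sigma$ and to $\bar\sigma$. The values of $h$ cancel, and (3.1) yields
$$
|[Y](\sigma)-[Y](\bar\sigma)|\le C\big(\gamma_{R_0}(\sigma)+\mathsf a(\sigma)\big).
$$
So Proposition 3.3 applies to $H=[Y]/C$ with $R=R_0$. As $[Y](\bar\sigma)$ is bounded, (4.3) follows. ∎

We now bring in the energy. Fix a level $e$ over $I$ and set $F:=E-e$. For $z=(t,x)\in I\times B$ write $\hat z:=(z,e(t))\in\Sigma_I$. For a vector $\xi$ write $\xi':=(\xi^t,\xi^x)$. Every $\xi\in T_{\hat z}$ satisfies $\xi^y=\dot e(t)\xi^t$. In particular, vertical vectors of $T_{\hat z}$ have the form $(0,\xi^x,0)$.

**Lemma 4.4.** *For $z\in I\times B$ and every tangent field $X$,*
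$$
|\mathrm dF(z)\,X(\hat z)'|\le C\operatorname{Lip}(X)\,|F(z)|,\qquad \nabla E(z)\cdot Y^x(\hat z)=\Lambda(F(z))+O(|F(z)|).
$$
*In particular, $\mathrm dF(z)=0$ whenever $z\in\mathscr C$ and $F(z)=0$.*

*Proof.* Let $p:=(z,E(z))$, so that $p-\hat z=(0,0,F(z))$. Consider the linear form $\nu(\xi):=\xi^y-\mathrm dE(z)\xi'$. It vanishes on $T_p$, because the stratum of $p$ lies in the graph of $E$. On $T_{\hat z}$ it equals $-\mathrm dF(z)\xi'$. Hence
$$
\mathrm dF(z)X(\hat z)'=\nu\big(X(p)-X(\hat z)\big),
$$
which gives the first estimate.

Applying $\nu$ to (4.1) with $q=\hat z$ gives $\mathrm dF(z)Y_0(\hat z)'=\Lambda(F(z))+O(|F(z)|)$. The second estimate follows from this and from the first estimate for $X=W$.

Finally, if $F(z)=0$ and $\nabla E(z)=0$, the first estimate for $W$ reads $\partial_tF(z)=0$. ∎

Let $\mathscr C^\circ$ be the set of $(t,x)\in\mathscr C$ with $t\notin\Theta$ and $x$ in the interior of $B$. For $z\in\mathscr C^\circ$, the space $\mathcal N(z)$ is defined by (1.2), using the level with $e(t)=E(z)$.

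**Corollary 4.5.** *For $z\in\mathscr C^\circ$ we have $\{\xi':\xi\in T_{\hat z}\}\subset\mathcal N(z)$, so $\mathbf v(z)$ is well defined. On a relatively open dense subset of $\mathscr C^\circ$, the set $\mathscr C$ is a $C^2$ manifold and $\mathcal N(z)=T_z\mathscr C$.*

*Proof.* The inclusion follows from (2.1) and Lemma 4.4.

The projections of the strata partition $\mathscr C^\circ$ into finitely many $C^2$ manifolds. The union of their relative interiors is open and dense. At its points we have just shown $T_z\mathscr C\subset\mathcal N(z)$.

Conversely, the local flow $\Phi_s$ of a neutral field $Z$ is bi-Lipschitz, and $|F\circ\Phi_s|\le\exp(C|s|)\,|F|$ by Grönwall's lemma. Since $F=o(|\cdot-z|)$ near $z$, we get $F=o(|\cdot-\Phi_s(z)|)$ near $\Phi_s(z)$. Thus $\Phi_s(z)\in\mathscr C$ for small $s$, and $Z(z)\in T_z\mathscr C$. ∎

## 5. Limiting construction in the state space

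### 5.1. Estimates for discrete evolutions

**Proposition 5.1.** *Consider a descent chain in $I\times B$, with $P,P^x,Q,D$ computed relative to a level $e$. Then*
$$
\operatorname{diam}\{z_0,\dots,z_N\}\le C\big(P+\sqrt{Q+D}\big), \tag{5.1}
$$
$$
\sum_s\tau_s\psi(|f_s|)\le C\,(1+P+Q+D). \tag{5.2}
$$
*Moreover, let $V\colon I\times B\to\mathbb R^n$ satisfy $\sup|V|+\operatorname{Lip}V\le1$ and $|V\cdot\nabla E|\le|F|$. Then*
$$
\tfrac12\big|(V(z_0)+V(z_N))\cdot(x_N-x_0)\big|\le P^x+C\,(P^2+Q+D). \tag{5.3}
$$

*Proof.* Let $\sigma:=(\hat z_0,\dots,\hat z_N)$, and note that $z\mapsto\hat z$ is bi-Lipschitz. For a field $X$ in the definition of $\gamma_R$,
$$
[X](\hat z_{s-1},\hat z_s)=X^x(\hat u_s)\cdot\big(\epsilon^x_s-\tau_s\nabla E(u_s)\big)+O(r_s^2).
$$
Also $|t_s-t_{s-1}|\le|\epsilon_s|$. Lemma 4.4 therefore gives
$$
\gamma_R(\hat z_{s-1},\hat z_s)\le C\big(R|\epsilon_s|+\tau_s|f_s|+r_s^2\big),\qquad \gamma_R(\sigma)\le C(RP+Q+D). \tag{5.4}
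$$

For (5.1) and (5.3) we may assume $R:=\operatorname{diam}\sigma>0$. Apply Proposition 3.3, with $H=0$, to the portion of $\sigma$ between two vertices at distance $R$. We get $R^2\le C(RP+Q+D)$. Hence $R\le C(P+\sqrt{Q+D})$, which proves (5.1).

For (5.3), set $X(z,y):=(0,V(z),0)$. By (3.1), $H=[X]/2$ satisfies (3.2), so
$$
|[X](\bar\sigma)|\le|[X](\sigma)|+C\gamma_R(\sigma).
$$
The first display of this proof also holds for this $X$, and gives $|[X](\sigma)|\le P^x+Q+CD$. By (5.4) and the bound on $R$, we have $\gamma_R(\sigma)\le C(P^2+Q+D)$. This proves (5.3).

For (5.2), apply (4.2) with $u=\hat u_s$ and $\rho=r_s$. Together with (5.4), it gives
$$
[Y](\hat z_{s-1},\hat z_s)=Y^x(\hat u_s)\cdot(x_s-x_{s-1})+O\big(|\epsilon_s|+\tau_s|f_s|+\psi(r_s^2)\big).
$$
This is trivially true when $r_s=0$. By Lemma 4.4, the first term on the right equals $-\tau_s\Lambda(f_s)+O(|\epsilon_s|+\tau_s|f_s|)$. Summing over $s$ and using (4.3) and (5.4), we obtain
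$$
\Big|\sum_s\tau_s\Lambda(f_s)\Big|\le C(1+P+Q+D).
$$
For bounded $f$ we have $\Lambda(f)=\psi(|f|)-2\psi(f^-)+O(|f|)$, and (5.2) follows. ∎

From now on the rule satisfies Axioms 1, 2 and C. For $i\delta\in I$, Axiom 2 defines an index $k_i$ by $E_{i\delta}(w_i)=e_{k_i}(i\delta)$.

**Proposition 5.2.** *For $\delta$ small enough, depending on $I$, the index $k_i$ is nonincreasing in $i$. Suppose that $i<j$, that $i\delta,j\delta\in I$, and that $k_i=k_j$. Then there is a descent chain in $I\times B$ from $(i\delta,w_i)$ to $(j\delta,w_j)$ which satisfies, relative to $e_{k_i}$,*
$$
P\le2(j-i)\delta,\qquad P^x\le T\delta,\qquad Q+D\le\frac C{|\log\delta|}. \tag{5.5}
$$
*In particular,*
$$
|w_j-w_i|\le C\big((j-i)\delta+|\log\delta|^{-1/2}\big). \tag{5.6}
$$

*Proof.* Let $(l-1)\delta,l\delta\in I$, and set $F=E-e_{k_{l-1}}$. By Lemma 4.4, both $F$ and $\mathrm dF$ vanish at $((l-1)\delta,w_{l-1})$. Hence
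$$
|F(l\delta,w_{l-1})|\le C\delta^2. \tag{5.7}
$$
The levels are uniformly separated on $I$. So Axiom 1 gives $k_l\le k_{l-1}$ for small $\delta$.

Now let $k_i=k_j$, so that the index is constant between $i$ and $j$. For each $l$ with $i<l\le j$ we use two pieces.

- First take one step from $((l-1)\delta,w_{l-1})$ to $z_s=u_s=(l\delta,w_{l-1})$, with $\tau_s=0$. It has $|\epsilon_s|=r_s=\delta$ and $\epsilon_s^x=0$.
- Then follow the chain of Axiom C to $(l\delta,w_l)$, with $\varepsilon=\delta^2$. By (5.7), its energy drop satisfies $g\le C\delta^2$.

The concatenation of these pieces satisfies the first two bounds in (5.5). It also satisfies
$$
\max_s|f_s|\le C\delta^2,\qquad D\le C\delta|\log\delta|+AQ.
$$
Inequality (5.2) now gives
$$
Q\,\log\frac1{C\delta^2}\le C\,(1+Q).
$$
Since $Q$ is finite, it follows that $Q\le C/|\log\delta|$ for small $\delta$. This proves (5.5), and (5.6) follows from (5.1). ∎

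### 5.2. The main result

We denote one-sided limits by $\eta^\pm$, with the conventions $\eta^-(0):=\eta(0)$ and $\eta^+(T):=\eta(T)$.

**Theorem 1 (complete).** *Let Assumptions 1 and 2 hold, and let the transition rule satisfy Axioms 1, 2 and C. Let $\nabla E_0(x_0)=0$ and $\delta_k\to0$. There are a subsequence, a curve $\eta\colon[0,T]\to\mathbb R^n$ and a finite set $J\subset[0,T]$ such that:*

1. *$\eta^{\delta_k}\to\eta$ pointwise on $[0,T]$ and locally uniformly on $[0,T]\setminus J$. Moreover, $\nabla E_t(\eta(t))=0$ for every $t$.*
2. *$\eta$ is locally Lipschitz on $[0,T]\setminus J$, and $\dot\eta(t)=\mathbf v(t,\eta(t))$ for almost every $t$.*
3. *$\dot\eta\in L^1(0,T)$. In particular, $\eta$ has bounded variation and its one-sided limits exist in $\mathbb R^n$.*
4. *The numbers $\bar\mu(\{t\}):=E_t(\eta^-(t))-E_t(\eta^+(t))$, for $t\in J$, define a nonnegative measure $\bar\mu$ concentrated on $J$. For $0\le s\le t\le T$,*
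$$
E_t(\eta^+(t))-E_s(\eta^-(s))=\int_s^t\partial_tE_r(\eta(r))\,\mathrm dr-\bar\mu([s,t]).
$$

*If the rule also satisfies Axiom 3′ of [3] with an action $c_t$, then:*

5. *$\bar\mu(\{t\})=c_t(\eta^-(t),\eta^+(t))$ for every $t\in J$.*

By [3, Section 4], the last hypothesis holds for GF, MMS and BDF2 when $\nabla E_t$ is $L$-Lipschitz on $\mathbb R^n$, uniformly in $t$, and $\tau\le1/L$.

*Proof.* **Step 1: Compactness.** Consider the functions $t\mapsto k_{\lfloor t/\delta\rfloor}$ on a component of $[0,T]\setminus\Theta$. They take finitely many values. On each compact subinterval they are defined and nonincreasing for small $\delta$. By Helly's theorem and a diagonal argument, a subsequence converges pointwise to a nonincreasing integer-valued function, which has finitely many jumps. Let $J$ consist of $\Theta$ and of these jump times, for all components.

On a compact interval disjoint from $J$, the index is constant for large $k$, because it is monotone and its values at the two endpoints eventually agree. On that interval, (5.6) gives
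$$
|\eta^{\delta_k}(t)-\eta^{\delta_k}(s)|\le C\big(|t-s|+|\log\delta_k|^{-1/2}\big).
$$
By the Arzelà–Ascoli argument, a further subsequence converges locally uniformly on $[0,T]\setminus J$ to a locally Lipschitz curve. We extract once more to obtain convergence on the finite set $J$. The limit consists of critical points, by Axiom 2 and the continuity of $\nabla E$.

**Step 2: The law of least velocity.** Let $I$ be a compact interval disjoint from $J$. On $I$, the curve $z(t):=(t,\eta(t))$ lies on one level $e$. Let $\hat z(t)$ be its lift to $\Sigma$.

For each stratum $S$, all but countably many points of $\{t:\hat z(t)\in S\}$ are accumulation points of that set. So, for almost every interior point $t$ of $I$, the derivative of $\hat z$ exists and belongs to $T_{\hat z(t)}$. Fix such a $t$. By Corollary 4.5,
$$
(1,\dot\eta(t))\in\mathcal N(z(t)).
$$
By (1.3), it remains to show that $v\cdot\dot\eta(t)=0$ whenever $(0,v)\in\mathcal N(z(t))$.

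Let $Z$ be a neutral field with $Z(z(t))=(0,v)$. By Lemma 4.4, the field $z\mapsto Z(z)-Z^t(z)W(\hat z)'$ is also neutral. It has the same value at $z(t)$, and its time component vanishes. Multiply it by a cutoff function and a small constant. Its spatial part is then a field $V$ as in (5.3), and $V(z(t))$ is a positive multiple of $v$.

For small $h>0$, apply (5.3) to the chain of Proposition 5.2 with $i=\lfloor t/\delta_k\rfloor$ and $j=\lfloor(t+h)/\delta_k\rfloor$. Letting $k\to\infty$, we obtain
$$
\big|\big(V(z(t))+V(z(t+h))\big)\cdot\big(\eta(t+h)-\eta(t)\big)\big|\le Ch^2.
$$
Dividing by $h$ and letting $h\to0$ gives $v\cdot\dot\eta(t)=0$.

**Step 3: Integrability of the speed.** For $p\in\Sigma$ with $t(p)\notin\Theta$, let
$$
b(p):=\min\{|\xi|:\xi\in T_p,\ \xi^t=1\},\qquad \beta(t):=\sup\{b(p):t(p)=t\}.
$$
The function $\beta$ is definable, and it is finite by Lemma 3.1. By Step 2 and Corollary 4.5, $|\dot\eta|\le\beta$ almost everywhere.

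As in [6, 10], choose a definable curve $p(t)\in\Sigma$ with time component $t$ and $b(p(t))\ge\beta(t)-1$. Outside finitely many times, this curve is $C^1$ and stays locally in one stratum. There $|\dot p|\ge\beta-1$. The coordinates of $p$ are bounded and piecewise monotone, so $\dot p$ is integrable. Hence $\beta\in L^1(0,T)$, which proves item 3.

**Step 4: Energy balance.** Between consecutive points of $J$, the curve $\eta$ is absolutely continuous and critical. Thus $\frac{\mathrm d}{\mathrm dt}E_t(\eta(t))=\partial_tE_t(\eta(t))$ almost everywhere. Integrating and adding the jumps gives the balance.

By Axiom 1, $E_t(\eta^\delta(t))\le E_s(\eta^\delta(s))+C(t-s)$ for all $s\le t$. This inequality passes to the limit and shows that $\bar\mu\ge0$.

**Step 5: Jumps.** Let $t\in J$. By a diagonal argument, along a subsequence there are times $t_1^k\le t_2^k$ tending to $t$ such that $\eta^{\delta_k}(t_1^k)\to\eta^-(t)$ and $\eta^{\delta_k}(t_2^k)\to\eta^+(t)$. Under Axiom 3′, [3, Lemma 4.2] states that any two such limits satisfy
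$$
E_t(\eta^-(t))-E_t(\eta^+(t))\ge c_t(\eta^-(t),\eta^+(t)).
$$
The opposite inequality is part of the definition of an action in [3]. ∎

**Remark 1.** On the open dense set of Corollary 4.5, $(1,\mathbf v)$ is a $C^1$ vector field tangent to $\mathscr C$. Two limits that agree at some time in this set, outside their sets $J$, therefore agree until one of them leaves it or jumps. This holds whichever rules and subsequences produced them. We do not claim uniqueness through singular points.

**Remark 2.** Every infinitesimal symmetry, that is, every Lipschitz field with $V\cdot\nabla E=0$, gives a neutral field $(0,V)$. Hence $V\cdot\dot\eta=0$ almost everywhere. For instance, if the energy is locally invariant under rigid motions of a detached fragment, then that fragment moves with zero linear and angular momentum between jumps.

## 6. Examples of transition rules

We recall the three rules of [3]. In each case $\bar\omega_t(x)$ is a cluster point of a trajectory that starts at $x$.

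- For GF, the trajectory solves $\dot\phi=-\nabla E_t(\phi)$.
- For MMS, $v_0=x$, and $v_s$ minimizes $E_t(y)+\frac1{2\tau}|y-v_{s-1}|^2$.
- For BDF2, $v_{-1}=v_0=x$, and $v_s$ minimizes $E_t(y)+\frac1\tau|y-v_{s-1}|^2-\frac1{4\tau}|y-v_{s-2}|^2$.

**Proposition 6.1.** *These rules satisfy Axioms 1, 2 and C, for every $\tau>0$.*

*Proof.* We drop the fixed time $t$ from the notation, and write $w=\bar\omega_t(x)$ and $g=E(x)-E(w)$. It suffices to construct chains that end arbitrarily close to $w$. Indeed, a last step with $z_s=u_s=w$ and $\tau_s=0$ then adds arbitrarily little to $P$ and $D$.

**The gradient flow.** The trajectory stays in a compact sublevel, and Axioms 1 and 2 are standard. Choose $S$ with $\phi(S)$ close to $w$. Put $\tau_s=S/N$ and $z_s=u_s=\phi(sS/N)$. Then $0\le f_s\le g$. For fixed $S$ we have $P=O(1/N)$ and $D=O(N^{-1}\log N)$. Taking $N$ large gives Axiom C.

**MMS and BDF2.** Set $z_s:=v_s$ for MMS and $z_s:=\frac32v_s-\frac12v_{s-1}$ for BDF2. In both cases $z_0=x$, and the Euler–Lagrange equation reads
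$$
z_s-z_{s-1}=-\tau\nabla E(v_s). \tag{6.1}
$$
With $u_s:=v_s$ and $\tau_s:=\tau$, we thus have $\epsilon_s=0$.

Let $b_s:=|v_s-v_{s-1}|^2/(4\tau)$, with $b_0:=0$. Compare $v_s$ with the competitor $v_{s-1}$. For BDF2, use also $|v_s-v_{s-2}|^2\le8\tau(b_s+b_{s-1})$. In both cases we obtain
$$
E(v_s)+2b_s\le E(v_{s-1})+b_{s-1}.
$$
So $E(v_s)\le E(x)$ and $b_s\to0$. By (6.1), $\nabla E(v_s)\to0$. This proves Axioms 1 and 2. It also shows that $w$ is a cluster point of $(z_s)$, and that all points lie in a ball depending only on $K$.

Put $G_s:=f_s+b_s$, where $f_s=E(v_s)-E(w)$. This sequence decreases from $G_0=g$ to $0$, and $b_s\le G_{s-1}-G_s$. Consequently
$$
|f_s|\le g,\qquad f_s^-\le b_s,\qquad \sum_sb_s\le g,\qquad r_s^2\le C\tau(b_s+b_{s-1}).
$$
For the chain stopped at $N$, it follows that $D\le C_\tau\sum_{s=1}^N\psi(b_s)$.

For $0<b\le G$ we have
$$
\psi(b)\le b\log(3+1/G)+b\log(G/b)\le b\log(3+1/G)+G.
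$$
Using this with $b=b_s$ and $G=G_{s-1}$, we find
$$
\sum_{s=1}^N\psi(b_s)\le\int_0^g\log(3+1/a)\,\mathrm da+\sum_{s=1}^NG_{s-1}\le\big(\psi(g)+g\big)+\big(2g+Q/\tau\big).
$$
Choosing $N$ with $z_N$ close to $w$ proves Axiom C. ∎

Together with Section 5, this proves the simplified version of Theorem 1.

## 7. Counterexamples

### 7.1. The discrete variation is unbounded

**Proposition 7.1.** *Let $T=1$ and use the rule GF. There are semialgebraic energies satisfying Assumptions 1 and 2, and polynomial on the region visited, with the following behavior as $\delta\to0$.*

*(a) In $\mathbb R^2$, with a fixed initial datum, $\eta^\delta$ has at least $c\,\delta^{-1/2}$ jumps of size at least $1$.*

*(b) In $\mathbb R^3$, with initial data that minimize $E_0$ and converge as $\delta\to0$, the variation of $\eta^\delta$ on every fixed interval $[a,b]$ is eventually at least $c\,(b-a)\,\delta^{-1/5}$.*

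Part (a) shows that (5.6) cannot hold uniformly up to the exceptional times. Part (b) shows that even between those times, where (5.6) holds uniformly for bounded initial data, displacement cannot be replaced by variation.

*Proof.* Polynomial automorphisms of $\mathbb R^2$ act transitively on tuples of distinct points of a given length. Indeed, a linear map and two shears, found by Lagrange interpolation, send any such tuple to $(0,1),(0,2),\dots$. So there is an automorphism $\Phi$ that fixes $(0,0)$ and $(\pm1,0)$, and satisfies
$$
\Phi(\pm1,1)=(\mp1,\tfrac12),\qquad \Phi(0,1)=(1,\tfrac13).
$$
Let $U:=U_0\circ\Phi$, where $U_0(\xi,\zeta)=(\xi^2-1)^2+\zeta^2$. Put $N:=6\deg U$.

The polynomial $U\ge0$ has compact sublevels, and its critical points are $(0,0)$ and $(\pm1,0)$. The set $\{U<1\}$ has two components $\Omega_\pm\ni(\pm1,0)$. By continuity, there is $\theta\in(0,1)$ such that for $|\kappa-1|\le\theta$,
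$$
(\pm1,\kappa)\in\Omega_\mp,\qquad (0,\kappa)\in\Omega_+,\qquad U\le\tfrac12\text{ at these three points}. \tag{7.1}
$$

**(a)** Take $x_0=(1,0)$ and, with $M$ large,
$$
E_t(x,y):=(1-t)^N\,U\Big(x,\frac{y+t}{(1-t)^2}\Big)+(x^2+y^2-M^2)_+^N .
$$
Use the coordinates $\xi=x$ and $\zeta=(y+t)/(1-t)^2$. A state with coordinates $(\xi,0)$ at time $t-\delta$ has coordinates $(\xi,\kappa)$ at time $t$, where $\kappa=\delta/(1-t)^2$.

As long as $\kappa\le2$, induction shows that each relaxation stays in a fixed sublevel of $U$ and ends at one of the three critical points of $U$. For large $M$, the last term of $E$ vanishes on that sublevel. The condition $|\kappa-1|\le\theta$ holds for at least $c\,\delta^{-1/2}$ time steps. By (7.1), each of these changes $x$ by at least $1$.

**(b)** Let $V(\rho,x,y):=\rho^NU(x/\rho^4,y/\rho^5)$, which is a nonnegative polynomial. Set
$$
E_t(\rho,x,y):=V(\rho,x,y+t)+(\rho^2+x^2+y^2-4)_+^N .
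$$
Start from $(\rho_0,\rho_0^4,0)$, where $\rho_0:=\delta^{1/5}$. Write $\xi=x/\rho^4$ and $\zeta=(y+t)/\rho^5$.

We first argue as long as $|\rho/\rho_0-1|\le\theta'$, where $\theta'>0$ is a small constant. A time step moves $(\xi,\zeta)$ from $(\pm1,0)$ to $(\pm1,\delta/\rho^5)$, where (7.1) applies. During the following relaxation $V$ decreases, so $(\xi,\zeta)$ stays in $\Omega_\mp\cap\{U\le3/4\}$. The last term of $E$ vanishes there for small $\delta$.

On $\{U\le3/4\}$ we have $|\nabla U|^2\ge cU$. Hence $|\nabla V|^2\ge c\rho_0^{N-8}V$. So $V$ decays exponentially, $(\xi,\zeta)$ tends to $(\mp1,0)$, and $\int_0^\infty V\,\mathrm ds\le C\rho_0^8$.

Now consider $h:=\rho^2+4x^2+5(y+t)^2$. By the weighted homogeneity of $V$, we have $\dot h=-2NV$ during a relaxation. A time step increases $h$ by $5\delta^2$. The total change of $h$ over at most $1/\delta$ steps is therefore at most $C\rho_0^3$. Since $h=\rho^2+O(\rho_0^8)$, we get $\rho/\rho_0=1+O(\rho_0)$.

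For small $\delta$, continuity shows that the restriction on $\rho$ is never violated. So every time step changes the sign of $x$ and moves it by at least $\rho_0^4=\delta^{4/5}$. ∎

### 7.2. The quotient is necessary for smooth energies

**Proposition 7.2.** *There is $E\in C^\infty([0,1]\times\mathbb R)$, convex in $x$ and satisfying all the assumptions of [3], with the following property. For $x_0=0$ and each of the rules GF, MMS and BDF2, there is no sequence $\delta_k\to0$ along which $\eta^{\delta_k}$ converges pointwise in $\mathbb R$.*

*Proof.* Let $\mathcal K\subset(0,1)$ be a rescaled middle-thirds Cantor set. Let $O_+$ and $O_-$ be the unions of its gaps of even and odd generation. Choose smooth functions $a_\pm\ge0$ with $\{a_\pm>0\}=O_\pm$. Choose a smooth convex $\chi\ge0$ that vanishes exactly on $[-1,1]$ and has $\chi''=1$ for large $|x|$. Set
$$
E_t(x):=\chi(x)+a_+(t)(x-1)^2+a_-(t)(x+1)^2 .
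$$

For $t\in O_\pm$ the only critical point is $\pm1$. At all other times the critical set is $[-1,1]$, the three rules fix each of its points, and $\partial_tE_t\equiv0$. Convexity gives $|E_t(x')-E_t(x)|\le|x'-x|\,|\nabla E_t(x')|$ whenever $x$ is critical. The assumptions of [3] follow from these facts, the quadratic growth of $E$ and the boundedness of its second derivative in $x$.

Let $\delta_k\to0$, and let $b$ be the right endpoint of a gap in $O_\pm$. For large $k$, the last grid point strictly before $b$ lies in that gap. If $b$ is itself a grid point, the transition at $b$ does not move the state. In either case $\eta^{\delta_k}=\pm1$ on a neighborhood of $b$.

For each sign, these endpoints are dense in $\mathcal K$. Hence, for every $m$, both sets
$$
\mathcal K\cap\bigcup_{k\ge m}\operatorname{int}\{t:\eta^{\delta_k}(t)=\pm1\}
$$
are open and dense in $\mathcal K$. By Baire's theorem, some $t$ belongs to all of them. At that time $\eta^{\delta_k}(t)$ takes each of the values $1$ and $-1$ infinitely often. ∎
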